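# An Entropy Criterion of Pointwise Stabilizability for Generic Planar Solvable Switching Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\dot x=A_{\sigma(t)}x$ in $\mathbb R^2$, where $A_1,\dots,A_N$ generate a solvable Lie algebra and $\sigma$ may switch only at multiples of a dwell time $h$. If no convex combination of the $A_i$ is Hurwitz, no single signal stabilizes all states. We ask for which $h$ every state still has a stabilizing signal of its own. The problem reduces to real upper-triangular matrices, with diagonals $(a_i,d_i)$, and the threshold is
$$h_*=\sup\Big\{\frac{-\sum_i\alpha_i\log\alpha_i}{\sum_i\alpha_i(a_i-d_i)}\ :\ \alpha\text{ a probability vector},\ \sum_i\alpha_id_i<0\Big\}.$$
Pointwise stabilization is impossible for $h>h_*$. Under two necessary sign conditions, and a nonresonance condition that almost every family satisfies, it is possible for an open set of $h$ of full measure in $(0,h_*)$. For nonresonant families with $h_*>0$, the stabilizable states have Hausdorff dimension $1+h_*/h$ for all $h>h_*$ outside a set of dimension zero. Under nonresonance and sign conditions, we also compute the stabilizability radius for almost every $h$, and show that the formula can fail on a dense set of $h$.

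**Key words.** Switching system, pointwise stabilizability, solvable Lie algebra, dwell time, entropy, self-similar set

**AMS subject classifications.** 93D15, 93C30, 28A80, 37N35

## 1. Introduction

Let $\mathcal A=\{A_1,\dots,A_N\}$, $N\ge2$, be a family of real $2\times2$ matrices, and let $\varSigma_N^+=\{1,\dots,N\}^{\mathbb N}$. Given a dwell time $h>0$, each $\iota\in\varSigma_N^+$ defines a switching system
$$\dot x(t)=A_{\sigma_\iota(t)}x(t),\quad x(0)=x_0,\qquad\text{where }\sigma_\iota(t)=\iota_k\text{ for }(k-1)h<t\le kh.\tag{1.1}$$
Write $\chi^+(x_0,\iota,h)=\limsup_{t\to\infty}t^{-1}\log\|x(t)\|$, and put
$$X_h=\{x_0:\chi^+(x_0,\iota,h)<0\text{ for some }\iota\},\qquad \chi(h)=\sup_{x_0\ne0}\ \inf_\iota\ \chi^+(x_0,\iota,h).$$
The family is *pointwise stabilizable at $h$* if $X_h=\mathbb R^2$. The number $e^{h\chi(h)}$ is the *stabilizability radius* of $\{e^{hA_i}\}$ in the sense of Jungers and Mason [7].

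Suppose that $\mathcal A$ generates a solvable Lie algebra, and let $\alpha$ be a positive probability vector. Dai [2] proved, in every dimension, that almost every Bernoulli signal with law $\alpha$ stabilizes all states if and only if
$$\alpha_1A_1+\dots+\alpha_NA_N\ \text{ is Hurwitz}.\tag{$\star$}$$
This criterion does not involve $h$, so the switching may be arbitrarily slow. Dai compares his conclusion with the weaker, pointwise one, but only when $(\star)$ holds. The complementary case leads to the following problem.

**Question 1.1.** Let $\mathcal A$ be solvable, and let $(\star)$ fail for every $\alpha$.

1. For which dwell times, if any, is $\mathcal A$ pointwise stabilizable?
2. How large is $X_h$ for the other dwell times?

By Lie's theorem the $A_i$ have a common eigenline in $\mathbb C^2$. If it is not real, then in a suitable norm $\|e^{tA_i}x\|=e^{t\operatorname{tr}A_i/2}\|x\|$ for all $i$, and Question 1.1 is trivial: $X_h=\{0\}$. We may therefore assume that
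$$A_i=\begin{pmatrix}a_i&b_i\\0&d_i\end{pmatrix}\in\mathbb R^{2\times2},\qquad\gamma_i:=a_i-d_i.\tag{1.2}$$
For a probability vector $\alpha$, let $a(\alpha)=\sum\alpha_ia_i$, define $d(\alpha)$ and $\gamma(\alpha)$ likewise, and let $H(\alpha)=-\sum\alpha_i\log\alpha_i$. When the convex hull $\operatorname{co}\mathcal A$ contains no Hurwitz matrix, $d(\alpha)<0$ implies $\gamma(\alpha)>0$, and we set
$$h_*=\sup\{H(\alpha)/\gamma(\alpha):d(\alpha)<0\}\in[0,\infty],\qquad\sup\emptyset=0.$$
We will use two sign conditions.

- **(H1)** Some $a_i$ is negative.
- **(H2)** For every $z\in\mathbb R$, the numbers $\gamma_iz+b_i$ include a positive one and a negative one.

Condition (H2) says that every line through the origin, except the invariant one, can be crossed in both directions. We call $\mathcal A$ *nonresonant* if $\gamma_1,\dots,\gamma_N$ are linearly independent over $\mathbb Q$ and no two of the $A_i$ commute. Almost every family (1.2) is nonresonant.

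Our main result is the following.

**Theorem 1.2.** *Let $\mathcal A$ be as in (1.2), and assume that $\operatorname{co}\mathcal A$ contains no Hurwitz matrix.*

1. *For every $h>0$ we have $\dim_HX_h\le1+h_*/h$. If $\mathcal A$ is pointwise stabilizable at $h$, then* (H1) *and* (H2) *hold and $h\le h_*$.*
2. *If $\mathcal A$ is nonresonant and $h_*>0$, then $\dim_HX_h=\min\{2,1+h_*/h\}$ for all $h$ outside a set of Hausdorff dimension zero.*
3. *If $\mathcal A$ is nonresonant and satisfies* (H1) *and* (H2)*, then the set of $h\in(0,h_*)$ at which it is pointwise stabilizable is open and has full Lebesgue measure in $(0,h_*)$.*

Statement (3) concerns every initial state. For the unit dwell time of [2], it gives a criterion that replaces $(\star)$.

**Corollary 1.3.** *For Lebesgue-almost every family (1.2), pointwise stabilizability at $h=1$ holds if and only if one of the following does:*

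- *$\operatorname{co}\mathcal A$ contains a Hurwitz matrix;*
- (H1) *and* (H2) *hold, and some $\alpha$ satisfies $d(\alpha)<0$ and $\gamma(\alpha)<H(\alpha)$.*

We also obtain the optimal rate. Put
$$s_0=\min_\alpha\max\{a(\alpha),d(\alpha)\},\qquad D(h)=\min\{d(\alpha):h\gamma(\alpha)\le H(\alpha)\}.$$

**Theorem 1.4.** *Let the family (1.2) be nonresonant and satisfy* (H2)*, and let the $\gamma_i$ take both signs.*

1. *For every $h>0$,*
$$\chi(h)\ \ge\ \min\big\{s_0,\ \max\{\min_ia_i,\ D(h)\}\big\},$$
*and equality holds for almost every $h$.*
2. *There is a dense set of $h>0$ at which $\min_id_i<D(h)<s_0$ implies $\chi(h)>D(h)$.*

**Example 1.5.** Let
$$A_1=\begin{pmatrix}1-\sqrt2-\sqrt3&0\\0&\sqrt2+\sqrt3\end{pmatrix},\quad A_2=\begin{pmatrix}1+\sqrt2&1\\0&-\sqrt2\end{pmatrix},\quad A_3=\begin{pmatrix}1+\sqrt3&-1\\0&-\sqrt3\end{pmatrix}.$$
All traces equal $1$, so every signal expands area and $(\star)$ never holds. The family is nonresonant and satisfies (H1) and (H2). Since $\gamma=1-2d$ and $d$ vanishes at the barycenter, $h_*=\log3$. Thus every state is stabilizable for almost every $h<\log3$, and almost no state is stabilizable for $h>\log3$.

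**Remark 1.6.** The exceptional dwell times cannot be removed. In Example 1.5 we have $\min a_i<\min d_i<D(h)<s_0=1/2$ for all $h$. Hence $\chi=D$ almost everywhere, while $\chi>D$ on a dense set. Take $h$ in that set and $D(h)<r<\chi(h)$. The family $\{A_i-r\,\mathrm{Id}\}$ satisfies the hypotheses of Theorem 1.2(3) and has $h<h_*$, but it is not pointwise stabilizable at $h$. In particular, switching faster can destroy stabilizability.

**Remark 1.7.** If some $\gamma_j\neq0$, then (H2) at $z=-b_j/\gamma_j$ requires $N\ge3$. By Theorem 1.2(1), a solvable planar *pair* is therefore pointwise stabilizable only if its convex hull contains a Hurwitz matrix.

We now compare these results with earlier work. Stanford and Urbano [15] showed by an example that pointwise stabilizability is weaker than stabilizability by one signal. Jungers and Mason [7] gave algorithms and complexity results for the stabilizability radius. The closest work is that of Dettmann, Jungers and Mason [3]. They bounded the radius from below by measuring the set of directions that each product contracts, and they exhibited a discontinuity phenomenon. Dettmann and Zhang [4] treat families with singular matrices. Our dimension bound in Theorem 1.2(1) is a count of the same kind as in [3]. What we add is that the resulting threshold is attained. We know of no earlier result of this kind for a generic class of invertible matrices.

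The inequality $h\gamma<H$ resembles the data-rate theorems of [1, 11]. There the designer chooses the control action that each symbol stands for. Here the actions are the given modes, and different words may have nearly the same effect. To handle these overlaps we use Hochman's theorem [6] and a convolution argument of Shmerkin [13], which produce a stabilizable set of positive measure.

It then remains to reach every state. For differences of Cantor sets, Moreira and Yoccoz [10] pass from positive measure to intervals by perturbing many independent parameters, whereas we have only the parameter $h$. Our new step, Proposition 5.3, uses a transversality estimate of the type in [12, 14] to double an exponential moment of the cost of control. It can be iterated with the same parameter.

Section 2 proves statement (1) of Theorem 1.2, and Section 3 proves statement (2). Section 4 studies the semigroup acting on slopes. Section 5 proves statement (3) and Corollary 1.3, and Section 6 proves Theorem 1.4. We leave the following open.

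**Question 1.8.** Does the exceptional set in Theorem 1.2(3) have Hausdorff dimension zero? What is the critical dwell time of a generic solvable family in dimension $n\ge3$?

## 2. Slope dynamics and the entropy bound

In this section we pass to affine maps of the line and derive the necessary conditions.

### 2.1. Words and slopes

A word $w=w_1\cdots w_m$ is read from left to right in time, and $|w|=m$. Its *type* $\mathbf n\in\mathbb Z_+^N$ counts its letters, and its *frequency vector* is $\mathbf n/m$. There are at most $(m+1)^N$ types of length $m$. The set $W_{\mathbf n}$ of words of type $\mathbf n$ satisfies the standard bounds
$$(m+1)^{-N}e^{mH(\mathbf n/m)}\le|W_{\mathbf n}|\le e^{mH(\mathbf n/m)}.\tag{2.1}$$
Let $\Phi_w=e^{hA_{w_m}}\cdots e^{hA_{w_1}}$ and $a_w=\sum_ka_{w_k}$. Define $d_w$ and $\gamma_w$ likewise, and put $\rho_w=e^{h\gamma_w}$.

In mode $i$ the slope $z=x_1/x_2$ obeys $\dot z=\gamma_iz+b_i$. Hence
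$$\Phi_w\binom z1=e^{hd_w}\binom{f_w(z)}1,\qquad f_w(z)=\rho_w(z-\pi_w),\tag{2.2}$$
where $\pi_w$ is real analytic in $h$. We usually suppress $h$ in the notation. Concatenation gives
$$f_{wv}=f_v\circ f_w,\qquad\pi_{wv}=\pi_w+\rho_w^{-1}\pi_v.\tag{2.3}$$
If $\gamma_i\ne0$, then $f_i$ fixes $p_i=-b_i/\gamma_i$, and $\pi_i=p_i(1-\rho_i^{-1})$. The only possibly nonzero entry of $[A_i,A_j]$ is $\gamma_ib_j-\gamma_jb_i$. So the $p_i$ are distinct when $\mathcal A$ is nonresonant.

Let $Z_h=\{z:(z,1)^{\mathrm T}\in X_h\}$. Off the line $x_2=0$, the cone $X_h$ is a diffeomorphic image of $Z_h\times(\mathbb R\setminus\{0\})$. Therefore
$$\dim_HX_h=1+\dim_HZ_h\quad\text{if }Z_h\ne\emptyset,\tag{2.4}$$
and $\dim_HX_h\le1$ otherwise.

The next fact is well known; compare [7, 15].

**Lemma 2.1.** *The following are equivalent:* (a) *$X_h=\mathbb R^2$;* (b) *for every unit vector $x$ some word satisfies $\|\Phi_wx\|<1$;* (c) *$\chi(h)<0$. They define an open set of pairs $(\mathcal A,h)$.*

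*Proof.* Clearly (c) implies (a), and (a) implies (b). Under (b), compactness gives a finite set $W$ and $q<1$ with $\min_{w\in W}\|\Phi_wx\|\le q\|x\|$ for all $x$. This persists, with a slightly larger $q$, under small perturbations. Iterating it gives (c). ∎

If $\operatorname{co}\mathcal A$ contains a Hurwitz matrix, then some word has $a_w<0$ and $d_w<0$. Repeating that word stabilizes all states, for every $h$.

### 2.2. Necessary conditions

Assume now that $\operatorname{co}\mathcal A$ contains no Hurwitz matrix. Then
$$d_w<0\quad\Longrightarrow\quad a_w\ge0\ \text{ and }\ \gamma_w\ge-d_w.\tag{2.5}$$

**Lemma 2.2.** *For every $z\in Z_h$ there are a rational $\varepsilon>0$ and arbitrarily long words $w$ such that*
$$d_w\le-\varepsilon|w|\quad\text{and}\quad|z-\pi_w|\le C_\varepsilon\rho_w^{-1}.$$
*Here $C_\varepsilon$ depends only on $\mathcal A$, $h$ and $\varepsilon$.*

*Proof.* Let $\iota$ stabilize $(z,1)^{\mathrm T}$, and let $w(m)$ be its prefix of length $m$. The second coordinate in (2.2) shows that $d_{w(m)}\le-\varepsilon m$ for some rational $\varepsilon>0$ and all large $m$. The first coordinate is $e^{ha_{w(m)}}(z-\pi_{w(m)})$ and tends to zero. By (2.5), $\pi_{w(m)}\to z$ and $\gamma_{w(m)}\ge\varepsilon m$ for large $m$.

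The sequence $\gamma_{w(m)}-\varepsilon m/2$ tends to infinity. So infinitely many of its terms are at most all the later ones. At such an index $m$, (2.3) gives
$$|z-\pi_{w(m)}|\le\sum_{k\ge m}\rho_{w(k)}^{-1}|\pi_{\iota_{k+1}}|\le\frac{\max_i|\pi_i|}{1-e^{-h\varepsilon/2}}\ \rho_{w(m)}^{-1}.\qquad∎$$

*Proof of Theorem 1.2(1).* For the dimension bound we may assume $h_*<\infty$. Let $s>h_*/h$. If $w$ has type $\mathbf n$ and $d_w<0$, then $|W_{\mathbf n}|\le e^{h_*\gamma_w}$ by (2.1) and the definition of $h_*$. Using (2.5), we get
$$\sum_{w:\ d_w\le-\varepsilon|w|}\rho_w^{-s}\le\sum_{m\ge1}(m+1)^Ne^{-(sh-h_*)\varepsilon m}<\infty.$$
By Lemma 2.2, $Z_h$ is a countable union of sets of zero $s$-dimensional Hausdorff measure. Now (2.4) gives the bound. In particular $X_h=\mathbb R^2$ forces $h\le h_*$.

The state $(1,0)^{\mathrm T}$ is stabilizable only if (H1) holds. Suppose that (H2) fails, say $\gamma_ip+b_i\ge0$ for all $i$. Start at $(p+1,1)^{\mathrm T}$ and put $y=x_1-px_2$. In mode $i$,
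$$\dot y=a_iy+(\gamma_ip+b_i)x_2\ge a_iy.$$
After any word $w$ we therefore have $y\ge e^{ha_w}$ and $x_2=e^{hd_w}$. One of these is at least $1$, so this state is not stabilizable. If instead $\gamma_ip+b_i\le0$ for all $i$, use $(p-1,1)^{\mathrm T}$ and $-y$. ∎

## 3. Self-similar sets of stabilizable slopes

Throughout this section $\mathcal A$ is nonresonant, $\operatorname{co}\mathcal A$ contains no Hurwitz matrix, and $h_*>0$. We need two known theorems. The first is the homogeneous case of Hochman's theorem on analytic families.

**Theorem 3.1** (Hochman [6]). *Let $J$ be a nondegenerate compact interval, and let $\lambda:J\to(0,1)$ and $t_1,\dots,t_M:J\to\mathbb R$ be real analytic. Assume that distinct sequences $\omega\in\{1,\dots,M\}^{\mathbb Z_+}$ give distinct functions $h\mapsto\sum_{k\ge0}\lambda(h)^kt_{\omega_k}(h)$. Then, for all $h\in J$ outside a set of Hausdorff dimension zero, the set of these sums has Hausdorff dimension $\min\{1,\log M/\log(1/\lambda(h))\}$.*

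**Theorem 3.2** (Erdős [5], Kahane [8]; see also [13]). *Let $\nu_\lambda$ be the law of $\sum_{k\ge0}e_k\lambda^k$, where the $e_k$ are independent and uniform on $\{0,1\}$. For every $\lambda\in(0,1)$ outside a set of Hausdorff dimension zero, there are $C,\beta>0$ such that $|\widehat{\nu_\lambda}(\xi)|\le C|\xi|^{-\beta}$.*

Call a type $\mathbf n$ *decaying* if $\sum n_id_i<0$. By (2.5), the words of such a type have a common multiplier $\Lambda=\rho_w>1$. For nonempty $W\subset W_{\mathbf n}$ define the compact set
$$K_W=\Big\{\sum_{k\ge0}\Lambda^{-k}\pi_{w_k}:w_k\in W\Big\},$$
and write $K_{\mathbf n}$ when $W=W_{\mathbf n}$. By (2.2),
$$\text{every }z\in K_W\text{ has a word }w\in W\text{ with }f_w(z)\in K_W.\tag{3.1}$$
Iterating (3.1) keeps the slope bounded while $x_2$ decays exponentially. Hence $K_W\subset Z_h$.

**Lemma 3.3.** *If $\mathbf n$ is decaying, then distinct sequences $(w_k)$ in $W_{\mathbf n}$ give functions $h\mapsto\sum_k\Lambda^{-k}\pi_{w_k}$ that agree on no subinterval of $(0,\infty)$.*

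*Proof.* Let $\iota$ be the concatenation of the $w_k$, and let $S_k=\gamma_{\iota_1}+\dots+\gamma_{\iota_k}$, with $S_0=0$. By (2.3) and summation by parts, the function is
$$p_{\iota_1}+\sum_{k\ge1}(p_{\iota_{k+1}}-p_{\iota_k})e^{-hS_k}.$$
Since $S_k\to\infty$ linearly, this series converges absolutely and is analytic for $\operatorname{Re}h>0$.

Suppose that $\iota$ and $\iota'$ first differ at position $k+1$. By rational independence, prefixes of different lengths have different exponents. So the coefficient of $e^{-hS_k}$ in the difference of the two series is $p_{\iota_{k+1}}-p_{\iota'_{k+1}}\ne0$. As $h\to\infty$, the nonzero term with the least exponent dominates. The difference is therefore a nonzero analytic function. ∎

**Proposition 3.4.** *There is a set $E\subset(0,\infty)$ of Hausdorff dimension zero such that the following hold for $h\notin E$.*

1. *$\dim_HZ_h\ge\min\{1,h_*/h\}$.*
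2. *If $h<h_*$, then $\operatorname{Leb}(K_{\mathbf n})>0$ for some decaying type $\mathbf n$.*

*Proof.* For every decaying type $\mathbf n$, put the following into $E$:

- the exceptional parameters of Theorem 3.1 for each nonempty $W\subset W_{\mathbf n}$;
- the zeros of $\pi_v-\pi_{v'}$ for distinct $v,v'\in W_{\mathbf n}$;
- the $h$ for which $\Lambda^{-1}$ is exceptional in Theorem 3.2.

Lemma 3.3 shows that Theorem 3.1 applies. Applied to constant sequences, it also shows that the second set is countable. The map $h\mapsto\Lambda^{-1}$ is a diffeomorphism, so $\dim_HE=0$.

For $h\notin E$ we have $\dim_HK_{\mathbf n}=\min\{1,\log|W_{\mathbf n}|/\log\Lambda\}$. By (2.1), the quotient approaches $H(\alpha)/(h\gamma(\alpha))$ along long types whose frequency vectors tend to any given $\alpha$ with $d(\alpha)<0$. This proves (1).

For (2) we follow Shmerkin [13]. Choose a decaying type with $|W_{\mathbf n}|>\Lambda$, and then $k$ with $|W_{\mathbf n}|^{k-1}>\Lambda^k$. Fix distinct $v,v'\in W_{\mathbf n}$, and let
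$$W=\{vw_2\cdots w_k:w_j\in W_{\mathbf n}\}\subset W_{k\mathbf n}.$$
Then $\dim_HK_W=1$. Each initial block $v$ may be replaced by $v'$, so
$$K_{\mathbf n}\supset K_W+(\pi_{v'}-\pi_v)\Big\{\sum_{j\ge0}e_j\Lambda^{-kj}:e_j\in\{0,1\}\Big\}.$$
The second summand carries a probability measure $\nu$ with $|\hat\nu(\xi)|\le C|\xi|^{-\beta}$, where we may take $\beta<1/2$. By Frostman's lemma and the Fourier formula for energy [9], $K_W$ carries a probability measure $\mu$ with $\int|\hat\mu(\xi)|^2|\xi|^{-2\beta}d\xi<\infty$. Hence $\mu*\nu$ has an $L^2$ density. It is supported on $K_{\mathbf n}$, which proves (2). ∎

Statement (2) of Theorem 1.2 follows from Proposition 3.4(1), formula (2.4), and the upper bound of Section 2.

## 4. The semigroup of slope maps

In this section $\mathcal A$ is nonresonant and satisfies (H2), and the $\gamma_i$ take both signs. Relabel the modes so that $\gamma_1<0$. The substitution $x_1\mapsto x_1-p_1x_2$ translates the slope and changes neither the diagonals nor our hypotheses. So we may assume that $f_1(z)=\rho_1z$. Put $I=[-1,1]$.

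**Lemma 4.1.** *Let $h_0>0$.*

1. *At $h=h_0$, the maps $f_w$ are dense in the group of increasing affine maps of $\mathbb R$.*
2. *For every $V>0$ there are a word $u$ and a neighborhood of $h_0$ on which*
$$\rho_u<1,\qquad f_u(I)\subset I,\qquad\partial_hf_u(z)\ge V\ \text{ for all }|z|\le V.$$
3. *Every neighborhood of $h_0$ contains a parameter at which $f_v=f_{v'}$ for two distinct words $v,v'$ of the same type.*

*Proof.* Let $\mathcal G$ consist of the families $z\mapsto P(h)z+Q(h)$ that are limits of maps $f_w$, with the coefficients converging in $C^1$ on compact subsets of $(0,\infty)$. The set $\mathcal G$ is closed under composition.

Let $\gamma_i<0<\gamma_j$ and $t\in\mathbb R$. Since $\gamma_i/\gamma_j$ is irrational, there are integers $k,l\to\infty$ with $k\gamma_i+l\gamma_j\to t$. The word $j^li^k$ acts by
$$z\mapsto p_i+\rho_i^k(p_j-p_i)+\rho_i^k\rho_j^l(z-p_j).$$
Hence $\mathcal G$ contains $z\mapsto p_i+e^{ht}(z-p_j)$. Composing the maps for $-t$ and $t$, we find that it contains the translation by
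$$(p_i-p_j)(1+e^{ht}).\tag{4.1}$$

Among these pairs $(i,j)$, the difference $p_i-p_j$ takes a positive value $\delta$ and a negative value $-\delta'$. Otherwise some $z$ would strictly separate all the $p_i$ from all the $p_j$. The numbers $\gamma_kz+b_k=\gamma_k(z-p_k)$ would then all have one sign, contrary to (H2).

At $h_0$, the numbers (4.1) fill $(\delta,\infty)$ and $(-\infty,-\delta')$, so their sums fill $\mathbb R$. Every positive multiplier $e^{h_0t}$ also occurs. This proves (1).

By (4.1), for every $k\in\mathbb N$ the set $\mathcal G$ contains
$$g(z)=\rho_1z+\tau(h),\qquad\tau(h)=\delta(1+e^{ht})-2k\delta'.$$
For large $k$, choose $t>0$ so that $\tau(h_0)=0$. As $k\to\infty$ we have $t\to\infty$ and $\tau'(h_0)=\delta te^{h_0t}\to\infty$. Take $k$ with $\tau'(h_0)>V+|\gamma_1|V$. At $h_0$, the map $g$ has multiplier less than $1$, sends $I$ into its interior, and satisfies $\partial_hg(z)>V$ for $|z|\le V$. A sufficiently good approximation $f_u$ gives (2).

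Finally, $\tau$ changes sign at $h_0$. For a sufficiently good approximation, $f_u(0)$ therefore changes sign in any prescribed interval around $h_0$. Where it vanishes, $f_u$ commutes with $f_1$. The word $u$ is not a power of the letter $1$, because $f_u(0)\not\equiv0$. So $u1$ and $1u$ are distinct words, which proves (3). ∎

**Lemma 4.2.** *For each $h>0$ there is $C_1$ with the following property. For all $z\in I$ and $M\ge2$, some word $w$ satisfies*
$$|f_w(z)|\le\tfrac14,\qquad M\le\rho_w\le3M,\qquad|w|\le C_1\log M.$$

*Proof.* By Lemma 4.1(1) and compactness, there are finitely many words with multipliers in $[2,3]$ such that each point of $I$ is sent into $(-\frac14,\frac14)$ by one of them. Apply such words successively until the total multiplier first reaches $M$. This takes at most $1+\log_2M$ steps. ∎

## 5. Stabilizability of all initial states

We now assume the hypotheses of Theorem 1.2(3), with $h_*>0$, since otherwise there is nothing to prove. Some mode has $a_i<0$ and some mode has $d_j<0$. Neither is Hurwitz, so $\gamma_i<0<\gamma_j$. Thus Sections 3 and 4 both apply, and we keep the normalization of Section 4.

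### 5.1. Weighted covers

**Definition 5.1.** A finite set $W$ of words is a *cover at $h$* if $\gamma_w>0$ for all $w\in W$, and every $z\in I$ satisfies $|f_w(z)|<1$ for some $w\in W$. For $\varepsilon,\theta>0$, define the *cost* of a word and the *weight* of a cover by
$$\varphi_w=d_w+\varepsilon\gamma_w,\qquad S_\theta(W,h)=\sum_{w\in W}\rho_w^{-1}e^{\theta\varphi_w}.$$
Let $\Omega_{\varepsilon,\theta}$ be the set of $h$ that admit a cover with $S_\theta(W,h)<1$.

The cost is additive under concatenation and independent of $h$. Each $\Omega_{\varepsilon,\theta}$ is open, because $I$ is compact. Since $f_w^{-1}(I)$ has length $2\rho_w^{-1}$, the weight plays the role of an exponential moment of the cost with respect to Lebesgue measure. We first bound it for a small $\theta$.

**Lemma 5.2.** *If $\operatorname{Leb}(K_{\mathbf n})>0$ at $h$ for some decaying type $\mathbf n$, then $h\in\Omega_{\varepsilon,\theta}$ for some positive rationals $\varepsilon,\theta$.*

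*Proof.* Write $K=K_{\mathbf n}$, and let $\Lambda$ be the multiplier of the type. Choose a rational $\varepsilon$ so small that the words of $W_{\mathbf n}$ have cost $-\kappa<0$. Fix $k$ with $\rho_1^kK\subset[-\frac14,\frac14]$, and put $C_2=2C_1\log\Lambda\cdot\max_i|\varphi_i|$. Choose $t\in\mathbb N$, and then $\eta>0$, so that
$$13e^{-\kappa t/2}+7\eta e^{C_2t}<1.\tag{5.1}$$

By the Lebesgue density theorem, some increasing affine map $g$ has $\operatorname{Leb}(I\setminus g^{-1}K)<\eta$. This measure depends continuously on $g$. By Lemma 4.1(1), we may take $g=f_v$ for a word $v$.

For a large integer $m$ put $M=\rho_v\Lambda^m\rho_1^k$, so that $2\le M\le\Lambda^{2m}$. Divide $I$ into $\lceil12M\rceil\le13M$ equal intervals. Their length lies between $1/(7M)$ and $1/(6M)$. We assign a word $w$ to each interval $J$.

*Case 1: $J$ contains a point $z\in f_v^{-1}K$.* By (3.1) there are $w_1,\dots,w_m\in W_{\mathbf n}$ such that $w=vw_1\cdots w_m1^k$ satisfies $|f_w(z)|\le\frac14$. We have $\rho_w=M$, and $\varphi_w\le-\kappa m/2$ when $m$ is large.

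*Case 2: $J$ misses $f_v^{-1}K$.* There are at most $7\eta M$ such intervals. Take any $z\in J$ and the word of Lemma 4.2. It has $M\le\rho_w\le3M$ and $\varphi_w\le C_2m$.

In both cases $|f_w|\le\frac14+\frac12<1$ on $J$, so these words form a cover. For $\theta=t/m$, its weight is at most the left side of (5.1). ∎

### 5.2. Doubling the exponent

The next proposition is the main step. We give each slope two options: use the cover at once, or apply a fixed word $u$ first. If $f_u$ moves rapidly with $h$, then the two costs behave, on average over $h$, like independent variables. Taking the cheaper option doubles the exponential moment that we control.

**Proposition 5.3.** *For all $\varepsilon,\theta>0$, the set $\Omega_{\varepsilon,\theta}\setminus\Omega_{\varepsilon,2\theta}$ has Lebesgue measure zero.*

*Proof.* It suffices to prove this in a neighborhood of each $h_0\in\Omega_{\varepsilon,\theta}$. Let $W$ be a cover at $h_0$ with $S:=S_\theta(W,h_0)<1$. It remains a cover on a compact interval $U\subset(0,\infty)$ with $h_0$ in its interior. Below, $C$ denotes constants independent of $T$ and $h$.

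*Step 1: long covers.* For $T>0$, let $W_T$ consist of the concatenations $w=w_1\cdots w_k$ of words of $W$, stopped as soon as $\gamma_w\ge T$. This is a finite set, independent of $h$, and it is a cover at every $h\in U$.

Let $G=\max_{w\in W}\gamma_w$. Each word of $W_T$ has $T\le\gamma_w<T+G$ and $k\ge T/G$. Consequently
$$\sum_{w\in W_T}e^{\theta\varphi_w}\le e^{h_0(T+G)}\sum_{k\ge T/G}S^k\le Ce^{(h_0-\kappa)T},\qquad\kappa:=-\frac{\log S}G>0.\tag{5.2}$$
By (2.3),
$$\pi_w=\sum_{j=1}^ke^{-h\gamma_{w_1\cdots w_{j-1}}}\pi_{w_j},$$
and $\gamma_{w_1\cdots w_{j-1}}$ lies between two positive multiples of $j-1$. So there is $B$, independent of $T$, such that
$$|\pi_w|\le B\quad\text{and}\quad|\partial_h\pi_w|\le B\qquad(w\in W_T,\ h\in U).\tag{5.3}$$

*Step 2: transversality.* Take $u$ from Lemma 4.1(2) with $V=2B+1$. Choose $0<\delta<\kappa$ so that $U'=[h_0-\delta,h_0+\delta]$ lies in $U$ and in the neighborhood given by that lemma. For $w,w'\in W_T$ put
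$$\Delta_{w,w'}(h)=f_u(\pi_w)-\pi_{w'}.$$
By (5.3), on $U'$ we have
$$\frac{d}{dh}\Delta_{w,w'}=(\partial_hf_u)(\pi_w)+\rho_u\,\partial_h\pi_w-\partial_h\pi_{w'}\ge1.$$
Let $r_T=e^{-(h_0-\delta)T}$. Call $(w,w')$ *linked at $h$* if $|\Delta_{w,w'}(h)|\le2r_T$. Then
$$\operatorname{Leb}\{h\in U':(w,w')\text{ is linked at }h\}\le4r_T.\tag{5.4}$$

*Step 3: a new cover.* Let $T>|\gamma_u|$ and $h\in U'$. For each pair linked at $h$, select the cheaper of the two words $w$ and $uw'$. Call the set of selected words $W'(h)$. All of them have positive $\gamma$-sum.

We claim that $W'(h)$ is a cover at $h$. Let $z\in I$. Since also $f_u(z)\in I$, there are $w,w'\in W_T$ with
$$|f_w(z)|<1\quad\text{and}\quad|f_{uw'}(z)|<1.\tag{5.5}$$
These inequalities give $|z-\pi_w|<r_T$ and $|f_u(z)-\pi_{w'}|<r_T$. As $\rho_u<1$, the pair is linked. By (5.5), whichever word was selected sends $z$ into $(-1,1)$. This proves the claim.

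*Step 4: its weight.* The word $v$ selected for $(w,w')$ satisfies
$$2\varphi_v\le\varphi_w+\varphi_{w'}+\varphi_u\quad\text{and}\quad\rho_v^{-1}\le Cr_T.$$
Hence
$$S_{2\theta}(W'(h),h)\le F_T(h):=Cr_T\sum_{(w,w')\text{ linked at }h}e^{\theta\varphi_w}e^{\theta\varphi_{w'}}.$$
In particular $F_T\ge1$ on $U'\setminus\Omega_{\varepsilon,2\theta}$. By (5.4) and (5.2),
$$\operatorname{Leb}(U'\setminus\Omega_{\varepsilon,2\theta})\le\int_{U'}F_T\,dh\le Cr_T^2\,e^{2(h_0-\kappa)T}=Ce^{-2(\kappa-\delta)T}.$$
Letting $T\to\infty$ completes the proof. ∎

### 5.3. Proofs of Theorem 1.2(3) and Corollary 1.3

*Proof of Theorem 1.2(3).* Openness is part of Lemma 2.1. Let $E$ be as in Proposition 3.4. Let $E'$ be the union of the sets $\Omega_{\varepsilon,\theta}\setminus\Omega_{\varepsilon,2\theta}$ over all positive rationals $\varepsilon,\theta$. Both $E$ and $E'$ have measure zero.

Take $h\in(0,h_*)\setminus(E\cup E')$. By Proposition 3.4(2) and Lemma 5.2, $h\in\Omega_{\varepsilon,\theta}$ for some positive rationals $\varepsilon,\theta$. Since $h\notin E'$, it belongs to $\Omega_{\varepsilon,2^k\theta}$ for every $k$.

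Choose $\theta'=2^k\theta\ge h/\varepsilon$ and a cover $W$ with $S_{\theta'}(W,h)<1$. Every term of this sum is less than $1$, so
$$\theta'd_w<(h-\theta'\varepsilon)\gamma_w\le0\qquad\text{for all }w\in W.$$
Thus every word of $W$ contracts the second coordinate.

Given a state with $x_2\ne0$, apply mode $1$ until its slope lies in $I$. Then repeatedly apply a word of $W$ that returns the slope to $I$. The set $W$ is finite, so by (2.2) the state decays exponentially. States with $x_2=0$ are stabilized by (H1). ∎

*Proof of Corollary 1.3.* Using $t\mathcal A$ at dwell time $1$ is the same as using $\mathcal A$ at dwell time $t$. Nonresonance, (H1), (H2) and the existence of a Hurwitz convex combination do not depend on $t>0$. By Theorem 1.2, the asserted equivalence holds at almost every point of each nonresonant ray $\{t\mathcal A:t>0\}$. The set where it fails is Borel, by Lemma 2.1. Integration in polar coordinates shows that this set is null. ∎

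## 6. The optimal decay rate

This last section proves Theorem 1.4. The shifted family $\mathcal A_r=\{A_i-r\,\mathrm{Id}\}$ has the same $\gamma_i$, $b_i$ and $f_w$ as $\mathcal A$. By Lemma 2.1,
$$\chi(h)<r\iff\mathcal A_r\text{ is pointwise stabilizable at }h.\tag{6.1}$$
Its convex hull contains a Hurwitz matrix exactly when $r>s_0$. In particular $\chi(h)\le s_0$.

*Proof of Theorem 1.4(1).* Put $R(h)=\max\{\min_ia_i,D(h)\}$.

Suppose that $\chi(h)<r\le s_0$. Theorem 1.2(1) gives $\min a_i<r$ and $h\le h_*(\mathcal A_r)$. So for each $h'<h$ there is $\alpha$ with $d(\alpha)<r$ and $h'\gamma(\alpha)<H(\alpha)$. By compactness $D(h)\le r$, and hence $R(h)\le r$. This proves $\chi(h)\ge\min\{s_0,R(h)\}$.

Conversely, suppose that $R(h)<r\le s_0$. Take $\alpha$ attaining $D(h)$ and move it slightly toward a mode with $\gamma_i<0$. Since $H$ is concave, the new vector satisfies $d(\alpha)<r$ and $h\gamma(\alpha)<H(\alpha)$. Thus $h<h_*(\mathcal A_r)$, and $\mathcal A_r$ satisfies (H1) and (H2). By Theorem 1.2(3) and (6.1), $\chi(h)<r$ for almost every such $h$. Letting $r$ range over the rationals gives equality almost everywhere. ∎

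*Proof of Theorem 1.4(2).* By Lemma 4.1(3), there is a dense set of $h$ at which $f_v=f_{v'}$ for distinct words $v,v'$ of the same type. Fix such an $h$, and assume that $\min d_i<D(h)<s_0$.

Let $\ell=|v|$, and let $v'$ be the lexicographically larger word. Replacing an occurrence of $v'$ by $v$ lowers a word lexicographically and preserves its type and its slope map. So every word has the same type and slope map as a word avoiding $v'$.

Under the Bernoulli law $\alpha$, each word of length $m$ and frequency vector $\alpha$ has probability $e^{-mH(\alpha)}$. The probability of avoiding $v'$ is at most $(1-\min_i\alpha_i^\ell)^{\lfloor m/\ell\rfloor}$. Hence at most $e^{1+m\widetilde H(\alpha)}$ of these words avoid $v'$, where
$$\widetilde H(\alpha)=H(\alpha)-\ell^{-1}\min_i\alpha_i^\ell.$$

We claim that $\widetilde H(\alpha)<h\gamma(\alpha)$ whenever $d(\alpha)\le D(h)$. Choose a positive probability vector $\alpha'$ with $d(\alpha')<D(h)$, and put
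$$\psi(t)=(H-h\gamma)\big((1-t)\alpha+t\alpha'\big).$$
By the definition of $D(h)$, we have $\psi(t)<0$ for $0<t\le1$. Thus $\psi(0)\le0$, which proves the claim when $\alpha$ is positive. If $\alpha$ has a zero coordinate, then $\psi'(0+)=+\infty$. In that case $\psi(0)<0$, and the claim follows again.

By compactness there are $r\in(D(h),s_0)$ and $\kappa>0$ such that $\widetilde H-h\gamma\le-\kappa$ on $\{d\le r\}$. Summing over the words that avoid $v'$ and have $d_w\le r|w|$, we obtain
$$\sum_w\rho_w^{-1}\le\sum_{m\ge1}(m+1)^Ne^{1-\kappa m}<\infty.$$
Apply Lemma 2.2 to $\mathcal A_r$, replacing each word by one that avoids $v'$. By the Borel–Cantelli lemma, the stabilizable slopes of $\mathcal A_r$ have measure zero. Now (6.1) gives $\chi(h)\ge r>D(h)$. ∎
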